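# Optimal performance guarantees for hierarchical clustering in low dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for any data set of bounded doubling dimension, a hierarchical clustering can be found in polynomial time in which, for *every* $k$, the induced $k$-clustering has cost at most $3+2\sqrt2+\epsilon\approx5.83$ times optimal. The cost may be either the maximum radius or the maximum diameter of the clusters. The best factor previously known to be efficiently achievable was eight, even in the plane. The constant $3+2\sqrt2$ cannot be replaced by any smaller one that is independent of the dimension. A randomized variant lowers the expected factor from $2e\approx5.44$ to $4.38$.

*Key words:* Hierarchical clustering, $k$-center, price of hierarchy, doubling dimension

## 1 Introduction

A *hierarchical clustering* of $n$ points consists of one partition into $k$ clusters for each $k=1,\ldots,n$, with each partition refining the one before. Optimal clusterings for different $k$ are seldom nested, so a hierarchy has to compromise. Dasgupta and Long [6] proved that the compromise is never severe. If the cost of a clustering is its largest radius, then in any metric space one can efficiently build a hierarchy whose levels are all within a factor eight of optimal.

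The best possible constant has since been determined. Bock [3] and Arutyunova and Röglin [1] showed that a hierarchy with factor $3+2\sqrt2$ always exists, and the latter authors proved a matching lower bound. These hierarchies, however, are assembled from optimal $k$-clusterings, which are NP-hard even to approximate closely, and even in the plane [7]. To our knowledge, eight remains the best published factor for an efficient algorithm, in the plane as elsewhere.

An efficient algorithm thus faces two obstacles: good clusterings are hard to find, and they do not fit together. Must it pay for both? We show that for low-dimensional data, the first costs essentially nothing beyond the second.

A data set has *doubling dimension* at most $D$ if each of its balls can be covered by at most $2^D$ of its balls of half the radius. Subsets of $\mathbf R^p$, under any norm, have doubling dimension $O(p)$. Let $\Phi\ge2$ be an upper bound on the ratio of the largest to the smallest interpoint distance.

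**Theorem 1** *Fix $D$ and $\epsilon>0$, and let the cost of a clustering be the maximum radius of its clusters. Given $n$ points of doubling dimension at most $D$, in any metric space, a deterministic algorithm finds in time $O(n^2\log\Phi)$ a hierarchical clustering whose induced $k$-clustering, for each $k$, costs at most $3+2\sqrt2+\epsilon$ times as much as an optimal $k$-clustering.*

**Remark** The same holds for the maximum diameter. Cluster centers are drawn from the surrounding space, whose own dimension is unrestricted. We count as one step an arithmetic operation, the evaluation of a distance, or the evaluation of the radius of a constant number of points.

The constant is optimal. By Theorem 9 of [1], for either cost function and any $\alpha<3+2\sqrt2$, some finite data set has no hierarchy with factor $\alpha$. That data set has finite doubling dimension.

As in [6], a random choice of scales gives a better factor in expectation.

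**Theorem 2** *Under the same assumptions and with the same running time, a randomized algorithm finds a hierarchical clustering whose induced $k$-clustering, for each $k$, has expected cost at most $4.38$ times optimal.*

The corresponding factor in [6] is $2e\approx5.44$.

In low dimension it is easy to find clusterings of nearly optimal radius if a small surplus of clusters is allowed. The theorems allow no surplus. Our main contribution is a way of removing it at all levels at once, using room that the analysis of [1,3] leaves unspent.

## 2 Earlier guarantees for flat and hierarchical clustering

For a single value of $k$, González [8] and Hochbaum and Shmoys [10] gave 2-approximations. Both rest on the fact that points more than $2\tau$ apart cannot share a cluster of radius $\tau$, and we use this fact in the same way. Feder and Greene [7] showed that a factor below $1.82$ is NP-hard in the Euclidean plane.

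With $(1+\epsilon)k$ clusters, on the other hand, there are approximation schemes. These go back to Hochbaum and Maass [9] for Euclidean space, and Cohen-Addad, Feldmann and Saulpic [5] treat doubling metrics. Lemma 3 below is a result of this known type. We prove the form we need by the standard method of ball growing [2,12].

The factors $8$ and $2e$ come from merging clusters at geometrically increasing scales. Besides [6], they appear in the work of Charikar, Chekuri, Feder and Motwani [4] on incremental clustering. Lin, Nagarajan, Rajaraman and Williamson [11] turned the idea into a general framework, which [1] refines to obtain $3+2\sqrt2$. Using 2-approximate clusterings in that result gives a guarantee of $11.66$, which is worse than eight. A factor of six has been claimed for another efficient algorithm, but a counterexample is given in [1].

## 3 An approximation algorithm for low-dimensional data

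### 3.1 Notation

Let $X$ be the data set and $d$ the metric. For nonempty $Y\subseteq X$, let $r(Y)=\inf_\mu\max_{y\in Y}d(\mu,y)$, where $\mu$ ranges over the surrounding space. We use only two properties of this radius.

- **(R1)** Singletons have radius zero, and $\operatorname{diam}(Y)\le2r(Y)$.
- **(R2)** If every point of $Y'$ is within distance $s$ of some point of $Y$, then $r(Y')\le r(Y)+s$.

In particular, $r$ is monotone under inclusion. The function $\operatorname{diam}(Y)/2$ also satisfies (R1) and (R2), so everything below applies to the diameter as well.

Write $\mathrm{opt}_k$ for the optimal cost with $k$ clusters, and $N(\tau)$ for the least number of sets of radius at most $\tau$ that partition $X$. Thus $\mathrm{opt}_k\le\tau$ implies $N(\tau)\le k$.

A pair of points is a *$\tau$-link* if its radius is at most $\tau$. The connected components of the graph of $\tau$-links are the *$\tau$-components*. Let $Z(\tau,s)$ be the union of the $\tau$-components of diameter greater than $s$. This set grows with $\tau$ and shrinks with $s$.

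Let $\operatorname{cov}(Y,s)$ be the least number of balls of radius $s$, centered in $X$, that cover $Y$. It is zero if $Y$ is empty. Finally, repeated halving gives the usual *packing bound*: for $s\le R$, a ball of radius $R$ centered in $X$ contains at most $(4R/s)^D$ data points at pairwise distances greater than $s$.

### 3.2 Flat clusterings with a small surplus

It will be important that the surplus arises only in large components.

**Lemma 3** *Fix $D$, $L\ge1$ and $\gamma,\delta\in(0,1)$. Given $\tau>0$, one can compute in time $O(n^2)$ a partition $\mathbb G$ of $X$ into sets of radius at most $(1+\gamma)\tau$, and an integer $q\ge0$, such that*
$$|\mathbb G|\le N(\tau)+q,\qquad q\le\delta\cdot\operatorname{cov}\big(Z(\tau,L\tau),\,L\tau\big).$$

**PROOF.** Let $Y=Z(\tau,L\tau)$ and $\delta'=\delta(\gamma/4L)^D$. Let $B$ be a maximal subset of $X$ with pairwise distances greater than $\gamma\tau$. We divide $B$ into *pieces* and *leftover* points.

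For each $\tau$-component outside $Y$, its points in $B$ form a piece. Such a piece has at most $(4L/\gamma)^D$ points.

Next set $U=B\cap Y$, and repeat the following until $U$ is empty. Pick $x\in U$, and let $U_j$ consist of the points of $U$ within $2j\tau$ of $x$. Find the least $j\ge0$ with $|U_{j+1}|\le(1+\delta')|U_j|$. Make $U_j$ a piece, declare $U_{j+1}\setminus U_j$ leftover, and remove $U_{j+1}$ from $U$.

If $j\ge1$, then $(1+\delta')^j\le|U_j|\le(8j/\gamma)^D$. So $j$ and $|U_j|$ are bounded by constants. The number $q$ of leftover points satisfies
$$q\le\delta'|B\cap Y|\le\delta\cdot\operatorname{cov}(Y,L\tau).$$

By exhaustive search, split each piece into as few sets of radius at most $\tau$ as possible. Two points from different pieces either lie in different $\tau$-components or are more than $2\tau$ apart. Hence no set of radius at most $\tau$ meets two pieces, and at most $N(\tau)$ sets are used in all.

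Make each leftover point a singleton. Then add each point of $X\setminus B$ to the set containing its nearest point of $B$. By (R2), this raises radii by at most $\gamma\tau$. Computing $B$, the components and the final assignment takes $O(n^2)$ time, and each piece takes $O(n)$.

### 3.3 A first attempt

Suppose for a moment that there were no surplus. The construction of [1,3] could then be phrased as follows. Fix $\beta>1$ and let
$$a=\frac{2\beta}{\beta-1},\qquad\text{so that}\qquad a+2\beta=a\beta .$$
At scale $t$, each cluster lies within distance $at$ of a data point called its *anchor*. Partition $X$ into $N(\beta t)$ groups of radius at most $\beta t$, and unite the clusters whose anchors share a group.

The new clusters have radius at most $(a+\beta)t$, and there are at most $k$ of them whenever $\mathrm{opt}_k\in(t,\beta t]$. Each lies within $(a+2\beta)t=a\beta t$ of any point of its group, so the process can continue at scale $\beta t$. The factor $a+\beta$ is smallest at $\beta=1+\sqrt2$, where it equals $3+2\sqrt2$.

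A single surplus group defeats this argument, since the clustering meant for $k$ may now have $k+1$ clusters. However, the bound on the radius is tight only when $\mathrm{opt}_k$ is near $t$. For larger $\mathrm{opt}_k$ there is room to merge two neighboring groups. Neighboring groups are plentiful in large components, which is just where the surplus arises.

Two difficulties remain. Such merges are too expensive when $\mathrm{opt}_k$ is near $t$, and they pass oversized clusters on to the next scale. We deal with the first by dissolving a few groups into their neighbors. We deal with the second by keeping the oversized clusters rare and far apart, so that each can supply the anchor of the cluster that later absorbs it.

### 3.4 Paying off the surplus

Fix $\beta\in[1+\sqrt2,\,5]$ and an integer $K\ge2$, and put
$$\theta=2^{1/K},\qquad A=\theta a,\qquad w=3\beta,\qquad\delta=(K+2)^{-2}.$$
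Note that $A+2\theta\beta=A\beta$ and $2\theta\beta\le w$.

**Definition** A *state at scale $t$* is a partition of $X$ into clusters. Each cluster has an anchor in $X$, not necessarily one of its own members, and is labeled *regular* or *exceptional*. We require the following.

- **(S1)** A regular cluster lies within $At$ of its anchor, and an exceptional one within $(A+2\theta)t$.
- **(S2)** The anchors of distinct exceptional clusters are more than $wt$ apart.
- **(S3)** There are at most $(K+1)\delta\cdot\operatorname{cov}(Z(t,wt),6wt)$ exceptional clusters.

A *round* turns a state at scale $t$ into a state at scale $\beta t$. In describing and analyzing a round, we rescale so that $t=1$. The round has stages $i=0,\ldots,K$, and stage $i$ is responsible for the radius
$$\tau_i=\theta^i\beta/2 .$$
Thus $1<\tau_0<\beta-1$ and $\tau_K=\beta$.

Apply Lemma 3 to each $\tau_i$, with $\gamma=\theta-1$ and $L=6\beta w$, to obtain $\mathbb G_i$ and $q_i$. Let $m$ be the number of exceptional clusters, and define
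$$c(b)=\operatorname{cov}(Z(b,w),6w),\qquad c'=\operatorname{cov}(Z(\beta,\beta w),6\beta w).$$
The function $c$ is nondecreasing. Since $L\tau_i\ge6\beta w$, the set $Z(\tau_i,L\tau_i)$ lies inside both $Z(\tau_i,w)$ and $Z(\beta,\beta w)$. Lemma 3 and (S3) therefore give
$$q_i\le\delta\,c(\tau_i),\qquad q_i\le\delta\,c',\qquad m\le(K+1)\delta\,c(1).\tag{1}$$

The round selects one of these partitions, $\mathbb G_\ell$, and we write $\lambda=\tau_\ell$. From now on, a *group* is a member of $\mathbb G_\ell$. Groups have radius at most $\theta\lambda$ and diameter at most $2\theta\lambda\le w$. The round maintains a partition of $X$ into *blocks*, which are initially the groups, and modifies it by two operations.

*Dissolving.* This is done only if $\ell=0$. Extend the exceptional anchors to a maximal set $W\subseteq X$ with pairwise distances greater than $\theta\beta$, which is possible by (S2). Call its members *witnesses*. Groups have diameter at most $2\theta\tau_0=\theta\beta$, so each contains at most one witness. Choose $q_0$ groups without a witness, or all such groups if there are fewer. Dissolve them by moving each of their points to the block of a witness within distance $\theta\beta$. A group that receives points is said to be *enlarged*. Its block lies within $\theta\beta$ of its witness.

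*Joining.* We keep a set of *sites*. It initially consists of the exceptional anchors and one point from each dissolved group. A *$b$-join* finds a $b$-link $\{x,y\}$ whose endpoints lie in different groups, with $x$ more than $5w$ from every site. It unites the blocks of these two groups and makes $x$ a site.

The whole round is shown in Figure 1. The rule for $\ell$ prefers a coarser partition only if it saves enough groups to cover the surplus of all earlier stages.

> **Input:** a state at scale 1, with $m$ exceptional clusters.
>
> **Choosing the groups**
>
> - For $i=0,\ldots,K$, compute $\mathbb G_i$ and $q_i$. Let $h_i=m$ if $\tau_i<\beta-1$, and $h_i=0$ otherwise.
> - Let $\ell$ minimize $|\mathbb G_\ell|+\sum_{j<\ell}(q_j+h_j)$, and let $\lambda=\tau_\ell$.
> - Take $\mathbb G_\ell$ as the blocks. If $\ell=0$, dissolve.
>
> **Stage $i$, for $i=0,\ldots,K$**
>
> - If $i=\max(\ell,1)$, make $Kh_\ell$ joins with $b=\beta-\lambda$. Call these *short*.
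> - If $i\ge\max(\ell,1)$, make joins with $b=\tau_i$, called *long*, until the number of long joins in this round is $Q_i=q_\ell+\cdots+q_i$.
> - Form $\mathbb C_i$ by uniting the input clusters whose anchors share a block. However, if $i<\ell$ and $\tau_i<\beta-1$, *withhold* the exceptional clusters, leaving each on its own.

Fig. 1. One round of the algorithm.

Blocks only merge from one stage to the next, and withholding never resumes once it has stopped. Hence the input clustering and $\mathbb C_0,\ldots,\mathbb C_K$ are successively coarser.

### 3.5 A performance guarantee

We first check that the round can be carried out. Call a group *clean* if it contains no exceptional anchor and has not been dissolved, enlarged or joined.

**Lemma 4** *Every join requested in Figure 1 can be made, and every join unites two clean groups.*

**PROOF.** A group that is not clean has a point within $w$ of a site. This is clear if it contains an exceptional anchor or was dissolved. The witness of an enlarged group is within $\theta\beta$ of a dissolved group, and so within $2\theta\beta\le w$ of a site. A joined group contains an endpoint of the link used, and this endpoint is within $2\beta\le w$ of the site of that join.

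The two groups in a new join lie within $2\beta+w\le2w$ of $x$, while $x$ is more than $5w$ from every site. So both are clean.

Next, a $b$-join is possible whenever there are fewer than $c(b)$ sites. In that case some $z\in Z(b,w)$ is more than $6w$ from every site. The $b$-component of $z$ has diameter greater than $w$, so it is not contained in the group $G$ of $z$. Hence some $b$-link $\{x,y\}$ has $x\in G$ and $y\notin G$. As $d(x,z)\le w$, the point $x$ is more than $5w$ from every site.

It remains to count sites. If a short join is requested, then $m>0$ and $b=\beta-\lambda>1$, so $c(b)\ge c(1)>0$ by (1). Groups were dissolved only if $\ell=0$, and then $b=\tau_0$. So (1) bounds the number of sites by
$$(K+1)m+\delta c(b)\le\big((K+1)^2+1\big)\delta\,c(b)<c(b).$$
If a long join is requested at stage $i$, then $Q_i>0$, so $c(\tau_i)>0$. The number of sites is at most
$$(K+1)m+q_0+Q_i\le\big((K+1)^2+K+2\big)\delta\,c(\tau_i)<c(\tau_i).$$

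Every block is therefore an unaltered group, an enlarged group, or a joined pair of groups. We can now show that no surplus remains.

**Lemma 5** *For all $i$, we have $|\mathbb C_i|\le N(\tau_i)$.*

**PROOF.** If $i<\ell$, at most $h_i$ clusters are withheld. By the choice of $\ell$,
$$|\mathbb C_i|\le|\mathbb G_\ell|+h_i\le|\mathbb G_i|-\sum_{j=i}^{\ell-1}(q_j+h_j)+h_i\le|\mathbb G_i|-q_i\le N(\tau_i).$$

If $i=\ell=0$, dissolving leaves either $|\mathbb G_0|-q_0$ or $|W|$ blocks. Both numbers are at most $N(\tau_0)$, the second because witnesses are more than $2\tau_0$ apart.

Otherwise $i\ge\max(\ell,1)$. The $h_j$ are nonincreasing, so the choice of $\ell$ gives
$$|\mathbb G_\ell|\le|\mathbb G_i|+\sum_{j=\ell}^{i-1}(q_j+h_j)\le N(\tau_i)+Q_i+Kh_\ell .$$
By this stage $Q_i+Kh_\ell$ joins have been made, and each has reduced the number of blocks by one.

**Lemma 6** *The cost of $\mathbb C_i$ is at most*
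$$\begin{cases}\theta\,(a+\beta)&\text{if } i=0,\\ \theta\,(a+3\tau_i)&\text{if } i\ge1\text{ and }\tau_i<\beta-1,\\ \theta\,(a+\max\{3\tau_i,2\beta\})&\text{if }\tau_i\ge\beta-1.\end{cases}$$

**PROOF.** The first bound, $A+\theta\beta$, is the smallest of the three, since $\beta\le2\tau_i$. We apply (R2) to each kind of cluster.

(a) A withheld cluster has radius at most $A+2\theta\le A+\theta\beta$.

(b) A cluster formed from regular clusters anchored in an unaltered group lies within $A$ of that group. Its radius is at most $A+\theta\lambda\le A+\theta\beta$.

(c) In an enlarged block, only the witness can be an exceptional anchor. Since $2\theta\le\theta\beta$, the whole cluster lies within $A+\theta\beta$ of the witness.

(d) Suppose an unaltered group contains the anchor $v$ of an exceptional cluster that is not withheld. By (S2), it contains no other exceptional anchor. Since $\lambda>1$, the whole cluster lies within $A+2\theta\lambda$ of $v$. This case arises only if $i\ge\ell$ or $\tau_i\ge\beta-1$. If $i\ge\ell$, the radius is at most $A+2\theta\tau_i$, which equals $A+\theta\beta$ when $i=0$. If $\tau_i\ge\beta-1$, we use the bound $A+2\theta\beta$.

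(e) Joined pairs exist only when $i\ge\max(\ell,1)$, and they contain no exceptional anchor. The link $\{x,y\}$ of the join has radius at most $\tau_i$. For a short join this is because $\beta-\lambda\le\lambda\le\tau_i$. Each point of the cluster is within $A+2\theta\lambda$ of $x$ or $y$, so the radius is at most $A+2\theta\lambda+\tau_i\le A+3\theta\tau_i$.

The last thing to check is that the excess of the exceptional clusters does not accumulate from round to round.

**Lemma 7** *The clusters of $\mathbb C_K$ can be given anchors and labels that make it a state at scale $\beta$.*

**PROOF.** Nothing is withheld at stage $K$. We follow the cases of the previous proof. As the anchor, take any point of the group in case (b), the witness in case (c), and $v$ in case (d). Each of these clusters lies within $A+2\theta\beta=A\beta$ of its anchor, and we label it regular.

In case (e), take the site $x$ as the anchor. For a $b$-join, the cluster lies within $A+2\theta\lambda+2b$ of $x$. If the join is short, then $\lambda+b=\beta$. The distance is then at most $A+2\theta\beta=A\beta$, and we label the cluster regular. If the join is long, the distance is at most $A+4\theta\beta=(A+2\theta)\beta$, and we label the cluster exceptional. This establishes (S1).

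The sites of different joins are more than $5w\ge w\beta$ apart, which gives (S2). By (1), the number of long joins is $Q_K\le(K+1)\delta c'$, which gives (S3).

The full algorithm is as follows. Let $d_{\min}$ be the smallest interpoint distance, and let $t_0=\beta^{-u}d_{\min}/3$ for a parameter $u\in[0,1)$. The singletons, each regular and anchored at itself, form a state at scale $t_0$. Run rounds at scales $t=t_0,\beta t_0,\beta^2t_0,\ldots$ for as long as $t<\operatorname{diam}(X)$.

By Lemma 5, the last clustering produced is $\{X\}$. We thus have a nested sequence of partitions running from the singletons to $\{X\}$. Break each step into merges of two clusters to obtain a hierarchical clustering. Its induced $k$-clustering refines every partition in the sequence that has at most $k$ clusters.

There are $O(\log\Phi)$ rounds, and each takes $O(n^2)$ time. Indeed, a round calls Lemma 3 a constant number of times, and dissolving takes $O(n^2)$. For each value of $b$, one pass over all pairs finds the required joins, because an ineligible pair never becomes eligible again. Each of the at most $n$ joins updates the distances to the nearest site in time $O(n)$.

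Now fix $k<n$; the case $k=n$ is trivial. Since $t_0<d_{\min}/2\le\mathrm{opt}_k\le\operatorname{diam}(X)$, exactly one round has a scale $t$ for which
$$s=\mathrm{opt}_k/t\in(1,\beta].$$
Let $i$ be the least index with $\tau_i\ge s$. By Lemma 5, the clustering $\mathbb C_i$ of this round has at most $k$ clusters. The induced $k$-clustering therefore costs at most $t$ times the bound of Lemma 6. Observe that $i=0$ if $s\le\beta/2$, and that $\tau_i<\theta s$ otherwise.

**PROOF OF THEOREM 1.** Take $u=0$ and $\beta=1+\sqrt2$, so that $a=2+\sqrt2$. With $\alpha=3+2\sqrt2$, direct calculation gives
$$a+\beta=\alpha,\qquad a+3\cdot\frac\beta2=\alpha\cdot\frac\beta2,\qquad a+2\beta=\alpha(\beta-1).$$
If $i=0$, the first identity bounds the cost by $\theta\alpha t\le\theta\alpha\cdot\mathrm{opt}_k$.

Since $\alpha>3$, the second identity shows that $a+3\tau\le\alpha\tau$ for all $\tau\ge\beta/2$. The third shows that $a+2\beta\le\alpha\tau$ for all $\tau\ge\beta-1$. So if $i\ge1$, the cost is at most $\theta\alpha\tau_it\le\theta^2\alpha\cdot\mathrm{opt}_k$.

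Choosing $K=O(1/\epsilon)$ large enough makes $\theta^2\alpha\le\alpha+\epsilon$.

**PROOF OF THEOREM 2.** Following [4,6], choose $u$ uniformly at random. Then $\log_\beta s$ is uniform on $(0,1]$, so $s$ has density $1/(s\ln\beta)$.

Take $\beta\ge3$. Then $2\beta\le3(\beta-1)$, so for every $i\ge1$ the bound of Lemma 6 is $\theta(a+3\tau_i)\le\theta^2(a+3s)$. The expected ratio of the cost to $\mathrm{opt}_k$ is therefore at most
$$\frac{\theta^2}{\ln\beta}\left(\int_1^{\beta/2}\frac{a+\beta}{s^2}\,ds+\int_{\beta/2}^{\beta}\frac{a+3s}{s^2}\,ds\right)=\theta^2\cdot\frac{\beta+3\ln2}{\ln\beta}.$$
At $\beta=4.4$ the last fraction is less than $4.374$. A sufficiently large constant $K$ then gives the factor $4.38$.

## 4 Practical issues and open questions

### 4.1 Efficiency

The approximation guarantees hold for every data set, given a bound $D$ on its dimension. Only the running time depends on $D$. That dependence is doubly exponential, because of the exhaustive search in Lemma 3. We therefore do not obtain a polynomial-time improvement on [6] for all $k$ in unrestricted metrics. Can the dependence on $D$ and $\epsilon$ be made mild enough for practical use?

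### 4.2 The top of the hierarchy

If only the levels $k\le k_0<n$ matter, an easy adaptation of [1,3] needs no assumption on the dimension. Take as anchors the first $k_0$ points of a farthest-first traversal [8], and assign each data point to its nearest anchor. Let $R$ be the largest assignment distance. There are then $k_0+1$ points at pairwise distances at least $R$, so $\mathrm{opt}_k\ge R/2$ for all $k\le k_0$.

With $\beta=1+\sqrt2$ we have $a>3$, so the scheme of Section 3.3 can start at $t=R/3$. It suffices to partition the current anchors, and dynamic programming over subsets does this optimally with $O(3^{k_0})$ steps and radius evaluations per round. Hence in any metric space, the factor $3+2\sqrt2$ for all $k=O(\log n)$ takes only polynomially many steps and radius evaluations.

### 4.3 Better constants

The constant in Theorem 1 is optimal among those valid in every dimension, but a particular space may admit a smaller one. What is the right factor in the Euclidean plane? When centers must be data points, hierarchies with factor four exist (see [1]). Can they be approached efficiently in low dimension? Finally, with exact flat clusterings and a random scale, the scheme of Section 3.3 has expected factor $(\beta+1)/\ln\beta$, whose minimum is about $3.59$. We do not know whether Theorem 2 can be improved to match it.

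## References

[1] A. Arutyunova and H. Röglin. The price of hierarchical clustering. *Algorithmica*, 87(10):1420–1452, 2025. Theorem numbers refer to arXiv:2205.01417.

[2] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

[3] F. Bock. Hierarchy cost of hierarchical clusterings. *Journal of Combinatorial Optimization*, 2022.

[4] M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing*, 33(6):1417–1440, 2004.

[5] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68(6), 2021.

[6] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70(4):555–569, 2005.

[7] T. Feder and D. Greene. Optimal algorithms for approximate clustering. *Proceedings of the 20th ACM Symposium on the Theory of Computing*, 1988.

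[8] T. F. González. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[9] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[10] D. Hochbaum and D. Shmoys. A best possible heuristic for the $k$-center problem. *Mathematics of Operations Research*, 10(2):180–184, 1985.

[11] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39(8):3633–3669, 2010.

[12] T. Nieberg, J. Hurink, and W. Kern. Approximation schemes for wireless networks. *ACM Transactions on Algorithms*, 4(4), 2008.
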